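# Sharp sparsity exponents for relative error-based variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Lin and Zhao (2016) gave an oracle property for the adaptive Lasso with the least product relative error loss, with $p=o(n^{1/4})$ covariates of which $s=O(n^{1/6})$ are active. We determine the largest exponent of $s$ that this estimator tolerates. Suppose that the errors are independent and nondegenerate, that each error and its reciprocal have $q\ge2$ bounded moments (uniformly integrable squares if $q=2$), and that their first $K\le q$ moments agree. Consider deterministic designs whose active part has Gram matrix bounded below and maximal leverage $O(s/n)$. Given a sufficiently accurate initial estimator and a suitable tuning parameter, the oracle property holds when $s=o(n^{1-1/\min(q,2K)})$, and $p$ may be much larger than $n$. For every $(K,q)$, this exponent cannot be increased. One obstruction is a bias, which we compute on a balanced design. The other is that a single large error can make a fixed contrast inconsistent, even when the log-errors are symmetric and all leverages tend to zero.

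*Keywords:* Adaptive Lasso; Heavy tails; Leverage; Moment matching; Oracle property; Relative error

## 1. Introduction

Let positive responses be generated by

$$Y_i=\exp(X_i^\top\beta_0)\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_i\in\mathbb R^p$, the errors $\varepsilon_i$ are positive, and $\beta_0$ has $s$ nonzero entries. For responses such as prices and lifetimes, it is natural to measure accuracy on a relative scale. Chen et al. (2010) based an estimator on this idea, and Chen et al. (2016) introduced the smooth and convex least product relative error (LPRE) criterion. Related work with many covariates includes Xia et al. (2016), Ding et al. (2018) and Chen et al. (2024). Our starting point is Hao et al. (2016), who combined LPRE with the adaptive Lasso of Zou (2006). Their main theorem, in the style of Fan and Peng (2004), asserts sparsity and asymptotic normality when $p^4/n\to0$ and $s=O(n^{1/6})$. It assumes fourth moments of the score and an exponential moment of $\|X_i\|$.

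How many parameters an M-estimator can handle has been studied since Huber (1973); see Yohai and Maronna (1979), Portnoy (1985) and He and Shao (2000). For general fixed designs, the closest result to ours is the expansion of Mammen (1989). It requires $hn^{1/3}(\log n)^{2/3}\to0$, where $h$ is the maximal leverage, and so keeps the dimension below $n^{2/3}$. For light-tailed Z-estimators, Lin et al. (2024) exhibit a barrier at $n^{1/2}$ and show that the jackknife works up to about $n^{2/3}$. Lei et al. (2018) and Louart (2026) reach dimensions proportional to $n$. They center the estimator at its mean, restrict the design, and bound the curvature of the loss from above. The curvature of the LPRE loss is $\varepsilon_i+\varepsilon_i^{-1}$, which is unbounded and may be heavy-tailed.

We show that two numbers govern the penalized LPRE estimator: the number $q$ of finite moments of $\varepsilon_i$ and $1/\varepsilon_i$, and the number $K$ of their moments that agree. Put

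$$\kappa=\min(q,2K).$$

First, under conditions on the initial estimator and the tuning parameter, the oracle property holds on every nondegenerate fixed design with $sh^{\kappa-1}\to0$. When $h=O(s/n)$, this allows $s=o(n^{1-1/\kappa})$. The usual identification condition with finite variance already gives $s=o(n^{1/2})$, and log-normal errors give every exponent below one. The errors may be heteroscedastic, and the estimator is not modified or bias-corrected. Second, under a lower bound on the signals, the plug-in variance estimator is consistent in the same range. Third, the exponent $1-1/\kappa$ is sharp over this class of designs for every $(K,q)$.

Section 2 states the main results. Section 3 supplies an initial estimator and a tuning parameter that allow $p>n$. Section 4 gives examples and Section 5 concludes. The regularity conditions and all proofs are in the Appendix.

## 2. Methodology and main results

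The vectors $X_i=(x_{i1},\dots,x_{ip})^\top$ are deterministic and the $\varepsilon_i$ are independent. The dimensions, the design, $\beta_0$ and the error laws may all depend on $n$. Let $\mathcal A=\{j:\beta_{0j}\ne0\}$, $s=|\mathcal A|\ge1$ and $d_n=\min_{j\in\mathcal A}|\beta_{0j}|$. We write $\|\cdot\|$ for the Euclidean norm.

The estimator $\hat\beta^\star$ of Hao et al. (2016) minimizes

$$Z_n(\beta)=\frac1n\sum_{i=1}^n\left\{Y_ie^{-X_i^\top\beta}+Y_i^{-1}e^{X_i^\top\beta}\right\}+\lambda_n\sum_{j=1}^p\omega_j|\beta_j|,\qquad \omega_j=|\tilde\beta_j|^{-\gamma}.\tag{2}$$

Here $\gamma>0$ is fixed, $\tilde\beta$ is an initial estimator that may use the same data, and $\omega_j=\infty$ forces $\beta_j=0$. The oracle estimator $\hat\beta^o$ minimizes the unpenalized criterion over vectors supported on $\mathcal A$.

Set $\xi_i=\varepsilon_i-\varepsilon_i^{-1}$ and $w_i=\varepsilon_i+\varepsilon_i^{-1}$, and define

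$$\Gamma_n=\frac1n\sum_iX_{i\mathcal A}X_{i\mathcal A}^\top,\quad D_n=\frac1n\sum_iE(w_i)X_{i\mathcal A}X_{i\mathcal A}^\top,\quad V_n=\frac1n\sum_iE(\xi_i^2)X_{i\mathcal A}X_{i\mathcal A}^\top .$$

Let $\Sigma_n=D_n^{-1}V_nD_n^{-1}$. Its plug-in estimator $\hat\Sigma_n$ uses the selected covariates, drops the expectations, and replaces $\varepsilon_i$ by $Y_i\exp(-X_i^\top\hat\beta^\star)$. The leverages of the active design are $h_i=X_{i\mathcal A}^\top(n\Gamma_n)^{-1}X_{i\mathcal A}$, and $h$ denotes any upper bound on $\max_ih_i$.

Conditions (C1)–(C4) are listed in the Appendix. They say that $K$ moments of $\varepsilon_i$ and $1/\varepsilon_i$ agree, that $q$ moments are bounded, that $\Gamma_n$ is bounded below, and that $\tilde\beta$ is $r_n$-consistent in the maximum norm. Our dimension condition is

$$sh^{\kappa-1}\to0.\tag{3}$$

We begin with the oracle estimator.

**Lemma 1.** *Under* (C1)–(C3) *and* (3),

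$$\max_i|X_i^\top(\hat\beta^o-\beta_0)|=o_p(1),\qquad\|\hat\beta^o-\beta_0\|_\infty=o_p\{(nh)^{-1/2}\}.$$

*Moreover, for every deterministic sequence of unit vectors $a\in\mathbb R^s$,*

$$\sqrt n\,a^\top\Gamma_n^{1/2}(\hat\beta^o_{\mathcal A}-\beta_{0\mathcal A})=n^{-1/2}\sum_ia^\top\Gamma_n^{1/2}D_n^{-1}X_{i\mathcal A}\xi_i+o_p(1).$$

The size of the inactive covariates is measured by

$$\nu_n^2=1+E\max_{j\notin\mathcal A}\frac1n\sum_iw_i^2x_{ij}^2,$$

where an empty maximum is zero. If the covariates are bounded, then $\nu_n=O(1)$ for any $p$.

**Theorem 1** (*Oracle Property*). *Assume* (C1)–(C4), (3) *and*

$$\lambda_n\sqrt n\Big(\sum_{j\in\mathcal A}|\beta_{0j}|^{-2\gamma}\Big)^{1/2}\to0,\qquad\frac{\lambda_n\sqrt n\,r_n^\gamma}{\nu_n\sqrt{s+\log p}}\to\infty.\tag{4}$$

(a) *Sparsity: with probability tending to one, $\hat\beta^\star$ is unique and $\hat\beta^\star_{\mathcal A^c}=0$.*

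(b) *Asymptotic Normality: if $l$ is fixed and $A_n$ is a deterministic $l\times s$ matrix with $A_nA_n^\top\to G$, where $G$ is positive definite, then*

$$\sqrt nA_nV_n^{-1/2}D_n(\hat\beta^\star_{\mathcal A}-\beta_{0\mathcal A})\to N(0,G)\quad\text{in distribution.}$$

(c) *Selection and Variance Estimation: if also $nd_n^2/s^{1/(\kappa-1)}\to\infty$, then $P(\operatorname{sgn}\hat\beta^\star=\operatorname{sgn}\beta_0)\to1$, and $c_n^\top\hat\Sigma_nc_n/c_n^\top\Sigma_nc_n\to1$ in probability for every deterministic sequence $c_n\ne0$.*

**Remark.** For a random design the theorem applies conditionally on the covariates. The moment conditions are then conditional, so they are not formally nested with those of Hao et al. (2016). For bounded covariates, the second part of (4) replaces their factor $\sqrt p$ by $\sqrt{s+\log p}$. The first part of (4) can be stronger than their condition $\lambda_n\sqrt n/d_n^\gamma\to0$, by a factor of at most $\sqrt s$. Their condition does not suffice for (b) with general $A_n$, as we show after the proof of Theorem 1.

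The next theorem shows that neither term in $\kappa=\min(q,2K)$ can be improved. In both parts $p=s$ and $\Gamma_n=I$. The symbol $\hat\beta$ stands for $\hat\beta^o$, or for $\hat\beta^\star$ under (C4) and (4).

**Theorem 2** (*Sharpness*).

(a) *Bias: let the errors be i.i.d. from a fixed law with $\log\varepsilon$ bounded. Suppose that $E\varepsilon^k=E\varepsilon^{-k}$ for $1\le k\le K$ and that $\Delta=E\varepsilon^{K+1}-E\varepsilon^{-K-1}\neq0$. Such laws exist for every $K\ge1$. Let $s$ be a power of two and $n=ms$ with $m\to\infty$. Form the design by repeating $m$ times each row of an $s\times s$ Hadamard matrix whose first column consists of ones. Then $h_i=s/n$ and*

$$\sqrt n(\hat\beta_1-\beta_{01})-b_n\to N\Big(0,\frac{E\xi^2}{(Ew)^2}\Big)$$

*in distribution, where*

$$b_n=\Big\{\frac{(-1)^K\Delta}{2(K+1)(E\varepsilon)^{K+1}}+o(1)\Big\}\Big(\frac{s}{n^{1-1/(2K)}}\Big)^K .$$

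*On this design, the conclusion of Theorem 1(b) therefore holds if and only if $s=o(n^{1-1/(2K)})$.*

(b) *Tails: let $q\ge2$ and $1-1/q<\alpha<1$. There is a fixed nondegenerate law with $\log\varepsilon$ symmetric and $Ew^q<\infty$ for which the following holds. Along a sequence of sample sizes, there are designs with $s\asymp n^\alpha$ and $\max_ih_i\le2s/n$ such that, for i.i.d. errors from this law,*

$$\liminf P\{|X_1^\top(\hat\beta-\beta_0)|>1/2\}\ge\frac1{4e},\qquad\text{although}\quad X_1^\top\Sigma_nX_1/n\to0 .$$

*In particular, the conclusion of Theorem 1(b) fails.*

Part (b) has no counterpart for least squares on the log scale, whose contrasts are asymptotically normal on the same designs (Huber, 1973). Under the exponential loss, one large error can change the weights of a chain of other observations. The chain then carries its influence to a contrast on which it would otherwise have almost no effect.

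## 3. Computation

Our results concern the exact minimizer of the convex criterion (2), rather than the quadratic approximation in the algorithm of Hao et al. (2016). When $p>n$, an initial estimator is obtained by minimizing (2) with unit weights. The following corollary uses a restricted eigenvalue condition of the type introduced by Bickel et al. (2009).

**Corollary 1.** *Assume* (C1), (C2), *$\max_{i,j}|x_{ij}|=O(1)$, $\log p\le n$ and $s=o(n^{1-1/\kappa})$. Suppose that, for fixed $c,\delta>0$,*

$$\frac1n\sum_i(X_i^\top v)^2\ge c\|v\|^2\quad\text{whenever }\|v_{\mathcal A^c}\|_1\le3\|v_{\mathcal A}\|_1,$$

*and $d_n\ge d_n^*:=n^\delta\{s\log(2p)/n\}^{1/2}$. Let $\tilde\beta$ minimize* (2) *with unit weights and penalty level $\tilde\lambda=(\log n)\{\log(2p)/n\}^{1/2}$. Take $\gamma>1/\delta$ and $\lambda_n=(d_n^*)^\gamma/(\sqrt{ns}\log n)$. Then all three conclusions of Theorem 1 hold.*

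For signals of constant size, the corollary allows $\log p$ of order $n^{1-2\delta}/s$, even when the errors have only two moments.

## 4. Examples

Table 1 lists the ranges given by Theorem 1 for i.i.d. errors and $h=O(s/n)$. The last row covers both error laws in the simulations of Hao et al. (2016).

**Table 1.** Admissible numbers of active covariates.

| Error law | Range of $s$ |
|---|---|
| $E\varepsilon=E\varepsilon^{-1}$ and $Ew^2<\infty$ | $o(n^{1/2})$ |
| Two matching moments and $Ew^4<\infty$ | $o(n^{3/4})$ |
| Three matching moments and $Ew^6<\infty$ | $o(n^{5/6})$ |
| $\log\varepsilon$ symmetric and $Ew^q<\infty$, $q\ge2$ | $o(n^{1-1/q})$ |
| $\log\varepsilon\sim N(0,1)$ or $U(-2,2)$ | $O(n^\alpha)$ for any $\alpha<1$ |

## 5. Concluding remarks

Over designs with leverage $O(s/n)$, the critical sparsity exponent of the penalized LPRE estimator is $1-1/\min(q,2K)$. When $q\ge2K$, the little-$o$ condition is itself necessary. When $q<2K$, we have proved sharpness of the exponent but not of the condition at the boundary. These are worst-case statements, and particular designs may allow more. We do not claim that the lower bound on $\lambda_n$ in (4) is optimal, and we have not analyzed a data-driven choice of $\lambda_n$.

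## Appendix

Fix an integer $K\ge1$ and a real number $q\ge\max(2,K)$. The following conditions hold uniformly in $i$ and $n$.

(C1) $E\varepsilon_i^k=E\varepsilon_i^{-k}$ for $k=1,\dots,K$.

(C2) $Ew_i^q$ is bounded and $E\xi_i^2$ is bounded away from zero. The $w_i^2$ are uniformly integrable, which is automatic if $q>2$.

(C3) $\lambda_{\min}(\Gamma_n)$ is bounded away from zero.

(C4) $\|\tilde\beta-\beta_0\|_\infty=O_p(1/r_n)$.

Constants $C$ do not depend on $n$. Put $u_i=(n\Gamma_n)^{-1/2}X_{i\mathcal A}$, so that $\sum_iu_iu_i^\top=I$, $\|u_i\|^2=h_i$ and $\sum_ih_i=s$. In the coordinates $\theta=(n\Gamma_n)^{1/2}(\beta_{\mathcal A}-\beta_{0\mathcal A})$, the oracle estimator $\theta^o$ minimizes

$$\mathcal L(\theta)=\sum_i\{\varepsilon_ie^{-u_i^\top\theta}+\varepsilon_i^{-1}e^{u_i^\top\theta}\}.$$

Note that $\nabla^2\mathcal L\succeq2I$ everywhere. Let $\bar D=\sum_iE(w_i)u_iu_i^\top$, so that $2I\preceq\bar D\preceq CI$. For a unit vector $a$, put $g_i=a^\top\bar D^{-1}u_i$. Then $\sum_ig_i^2$ lies between two positive constants and $g_i^2\le h$. The expansion in Lemma 1 reads $a^\top\theta^o=\sum_ig_i\xi_i+o_p(1)$.

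Rows with $h_i=0$ do not affect $\theta^o$, and we omit them until the end of the proof of Lemma 1. Set $\tau_i=(hh_i)^{1/2}$.

**A modified criterion.** Fix a smooth $f$ with $f''>0$, $f(z)=e^z$ for $z\le2$, and $f''(z)=e^{-z}$ for $z\ge3$. Fix a smooth, even, convex $Q$ that vanishes on $[-1,1]$ and has $Q''(z)=1$ for $|z|\ge2$. For $y\in\mathbb R^2$ let

$$\varphi_y(z)=y_1f(-z)+y_2f(z),\qquad\ell_y=\varphi_y+Q.$$

Then $|\varphi_y^{(k)}|\le C_k\|y\|_1$ for $k\ge1$. If $y\in[0,\infty)^2$ and $\|y\|_1\ge2$, then

$$\ell_y''\ge1/4,\qquad|\ell_y^{(k)}|\le C_k\ell_y''\quad(k\ge2).\tag{5}$$

In particular, $\log\ell_y''$ is Lipschitz with an absolute constant. This is a self-concordance property of the kind used by Bach (2010).

For $\eta\ge2\max_i\tau_i$, define the convex sets

$$\mathcal C_i=\{y\in[0,\infty)^2:2\le\|y\|_1\le\eta/\tau_i\}.$$

For $\zeta\in\prod_i\mathcal C_i$, let $\theta(\zeta)$ minimize $\sum_i\ell_{\zeta_i}(u_i^\top\theta)$, and put $F(\zeta)=a^\top\theta(\zeta)$. By the implicit function theorem, $F$ is smooth up to the boundary. Write $\zeta^{i,y}$ for $\zeta$ with its $i$th entry replaced by $y$, and define

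$$M_{ik}(\zeta)=\tau_i^{1-k}\sup_{y\in\mathcal C_i,\ \|e\|_1\le1}\left|\frac{d^k}{dt^k}F(\zeta^{i,y+te})\Big|_{t=0}\right|.$$

This quantity does not depend on $\zeta_i$. Mixed partial derivatives of order $k$ in the $i$th entry are bounded by $C_k\tau_i^{k-1}M_{ik}$, by polarization. The following deterministic lemma is our main tool.

**Lemma 2.** *There is an absolute constant $\eta_0>0$ such that, for $\eta\le\eta_0$, all $\zeta$, all unit vectors $a$ and all $k\ge1$,*

$$\sum_iM_{ik}^2\le C_k,\qquad M_{ik}\le C_k\sqrt{h_i},$$

*where $C_k$ depends only on $k$.*

**Proof of Lemma 2.** Fix $\zeta$ and put

$$z_j=u_j^\top\theta(\zeta),\quad W_j=\ell''_{\zeta_j}(z_j),\quad H=\sum_jW_ju_ju_j^\top,\quad v_j=H^{-1/2}u_j.$$

Since $H\succeq I/4$, we have

$$\sum_jW_jv_jv_j^\top=I,\qquad\sum_jv_jv_j^\top\preceq4I,\qquad\|v_j\|^2\le4h_j.$$

For a family of vectors $m=(m_i)$, define the norm

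$$\|m\|_*=\max\Big\{\sup_{\|x\|=1}\Big(\sum_i(x^\top m_i)^2\Big)^{1/2},\ \max_i\frac{\|m_i\|}{\sqrt{h_i}}\Big\}.$$

For scalars $c_i$,

$$\|(c_iv_i)_i\|_*\le2\max_i|c_i|.\tag{6}$$

If $|c_{ji}|\le W_j|v_j^\top b_i|$ for some vectors $b_i$, then

$$\Big\|\Big(\sum_jc_{ji}v_jv_j^\top m_i\Big)_i\Big\|_*\le2\sqrt h\,\max_i\|b_i\|\,\|m\|_*.\tag{7}$$

This is a form of Schur's bound for entrywise products. To see it, apply Cauchy–Schwarz for a unit vector $x$:

$$\Big(\sum_jc_{ji}\,x^\top v_j\,v_j^\top m_i\Big)^2\le\|b_i\|^2\sum_jW_j(x^\top v_j)^2(v_j^\top m_i)^2.$$

Now use $\sum_jW_j(x^\top v_j)^2=1$, $\sum_i(v_j^\top m_i)^2\le4h\|m\|_*^2$ and $(v_j^\top m_i)^2\le4hh_i\|m\|_*^2$.

For each $i$ choose any $y_i\in\mathcal C_i$ and any $e_i$ with $\|e_i\|_1\le1$. Let $\delta_i(t)=H^{1/2}\{\theta(\zeta^{i,y_i+te_i})-\theta(\zeta)\}$. It solves

$$\sum_jv_j\ell'_{\zeta_j}\big(z_j+v_j^\top\delta_i(t)\big)+v_i(\varphi'_{y_i-\zeta_i}+t\varphi'_{e_i})\big(z_i+v_i^\top\delta_i(t)\big)=0.\tag{8}$$

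We first bound $\delta_i(0)$. The criterion for $\zeta^{i,y_i}$ is $1/4$-strongly convex, and its gradient at $\theta(\zeta)$ has norm at most $C\sqrt{h_i}\,\eta/\tau_i=C\eta/\sqrt h$. Hence $|v_j^\top\delta_i(0)|\le C\eta$ for all $j$. By (5), $\ell''_{\zeta_j}$ is within a factor $e^{C\eta}$ of $W_j$ between $z_j$ and $z_j+v_j^\top\delta_i(0)$. Subtract $\sum_jv_j\ell'_{\zeta_j}(z_j)=0$ from (8) at $t=0$ and take the inner product with $\delta_i(0)$. For $\eta\le1$ this gives

$$\|\delta_i(0)\|\le C\eta/\sqrt h.\tag{9}$$

Let $m_i^{(k)}=\tau_i^{1-k}\delta_i^{(k)}(0)$. We show by induction that $\|m^{(k)}\|_*\le C_k$. Differentiate (8) $k$ times at zero and multiply by $\tau_i^{1-k}$. The terms containing the $k$th derivative of $\delta_i$ are

$$m_i^{(k)}+\sum_j\big\{\ell''_{\zeta_j}(z_j+v_j^\top\delta_i(0))-W_j\big\}v_jv_j^\top m_i^{(k)}+\varphi''_{y_i-\zeta_i}\big(z_i+v_i^\top\delta_i(0)\big)v_iv_i^\top m_i^{(k)}.$$

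The expression in braces is at most $CW_j|v_j^\top\delta_i(0)|$ in absolute value. By (7) and (9), the second family has norm at most $C\eta\|m^{(k)}\|_*$. So does the third, by (6) and $h_i\le\tau_i$. This $C$ does not depend on $k$. For small $\eta_0$, it therefore suffices to bound the remaining terms in $\|\cdot\|_*$.

If $k=1$, the only remaining term is $v_i\varphi'_{e_i}$, and (6) applies. If $k\ge2$, the induction hypothesis gives, for $1\le r<k$,

$$\|\delta_i^{(r)}(0)\|\le C\tau_i^r/\sqrt h,\qquad|v_j^\top\delta_i^{(r)}(0)|\le C\tau_i^r.$$

By the chain rule, the remaining terms are of two kinds. Those of the first kind are constant multiples of

$$\tau_i^{1-k}\sum_jv_j\,\ell_{\zeta_j}^{(r+1)}\big(z_j+v_j^\top\delta_i(0)\big)\prod_{\nu=1}^rv_j^\top\delta_i^{(k_\nu)}(0),\qquad r\ge2,\quad k_\nu\ge1,\quad\sum_\nu k_\nu=k.$$

They are bounded by (5) and (7), with $m=m^{(k_1)}$ and $b_i=C\tau_i^{-k_2}\delta_i^{(k_2)}(0)$.

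Those of the second kind have the form $\tau_i^{1-k}c_iv_i$. The scalar $c_i$ is a derivative of $\varphi_{y_i-\zeta_i}$ times factors $v_i^\top\delta_i^{(r)}(0)$ of total order $k$, or a derivative of $\varphi_{e_i}$ times such factors of total order $k-1$. In both cases $|c_i|\le C\tau_i^{k-1}$, and (6) applies. This completes the induction.

Finally, choose $y_i,e_i$ attaining the supremum in $M_{ik}$. Then $M_{ik}=|(H^{-1/2}a)^\top m_i^{(k)}|$ and $\|H^{-1/2}a\|\le2$, which proves the lemma. ∎

**Proof of Lemma 1.** Put $\rho=sh^{\kappa-1}$, $\eta=\rho^{1/(2\kappa)}$ and $t_i=\tau_i/\eta$. Since $\kappa\ge2$, we have $\sum_i\tau_i^\kappa\le\rho$. Therefore

$$h\to0,\qquad\eta\to0,\qquad\sum_it_i^\kappa\le\rho^{1/2}\to0,\tag{10}$$

and Lemma 2 applies for large $n$. Let $\bar\varepsilon_i=\varepsilon_i$ if $w_i\le1/t_i$, and $\bar\varepsilon_i=1$ otherwise. Define $\bar w_i$ and $\bar\xi_i$ accordingly, and take $\zeta_i=(\bar\varepsilon_i,1/\bar\varepsilon_i)\in\mathcal C_i$. By Markov's inequality and (10), no error is altered, with probability tending to one. Write $F=F(\zeta)$.

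*Step 1: the mean.* We compare the errors with their reciprocals by a version of Lindeberg's replacement method; see Chatterjee (2006). Let $\zeta_i^*=(1/\bar\varepsilon_i,\bar\varepsilon_i)$. For $\pi\in[0,1]$, let $\zeta(\pi)$ have independent entries, the $i$th being $\zeta_i$ with probability $\pi$ and $\zeta_i^*$ otherwise. Put $\mu(\pi)=EF(\zeta(\pi))$. Reversing all the pairs changes the sign of $\theta$, so $\mu(0)=-\mu(1)$. Also,

$$\mu'(\pi)=\sum_iE\big\{F(\zeta(\pi)^{i,\zeta_i})-F(\zeta(\pi)^{i,\zeta_i^*})\big\}.$$

In the $i$th term, condition on the other entries and expand about $(1,1)$ to order $K'=\lceil\kappa/2\rceil\le K$. At the point $(x,1/x)$, the Taylor term of order $k$ has the form $\sum_{|r|\le k}c_rx^r$, with $|c_r|\le C\tau_i^{k-1}M_{ik}$. By (C1), for $1\le r\le k\le K'$,

$$|E\bar\varepsilon_i^{\,r}-E\bar\varepsilon_i^{-r}|\le E\{w_i^k1(w_i>1/t_i)\}\le t_i^{\kappa/2+1-k}Ew_i^{\kappa/2+1}.$$

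The last moment is bounded because $\kappa/2+1\le\kappa\le q$. The conditional expectation of the absolute Taylor remainder is at most

$$CM_{i,K'+1}\tau_i^{K'}E\bar w_i^{K'+1}\le CM_{i,K'+1}t_i^{\kappa/2},$$

where we used $\bar w_i\le\min(w_i,1/t_i)$ and $\tau_i\le t_i$. Cauchy–Schwarz and Lemma 2 now give

$$|\mu'(\pi)|\le C\sum_{k=1}^{K'+1}E\sum_it_i^{\kappa/2}M_{ik}(\zeta(\pi))\le C\Big(\sum_it_i^\kappa\Big)^{1/2}.$$

Thus $EF=\{\mu(1)-\mu(0)\}/2\to0$, uniformly in $a$. The moment bound with $k=1$ also gives $\sum_ig_iE\bar\xi_i\to0$.

*Step 2: concentration.* Let $F_i=F(\zeta^{i,(1,1)})$. Since $\|\zeta_i-(1,1)\|_1\le\bar w_i$, Lemma 2 gives

$$|F-F_i|\le M_{i1}\bar w_i\le C\eta/\sqrt h.$$

We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). If $F$ is a function of independent variables, $F_i$ does not depend on the $i$th variable, and $\phi(x)=e^x-x-1$, then for real $t$,

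$$tE(Fe^{tF})-Ee^{tF}\log Ee^{tF}\le\sum_iE\big\{e^{tF}\phi(-t(F-F_i))\big\}.$$

Bound $\phi(x)$ by $x^2e^{|x|}$ and replace $e^{tF}$ by $e^{tF_i}$. Then integrate out $\bar w_i^2$, which is independent of $(F_i,M_{i1})$, and replace $e^{tF_i}$ by $e^{tF}$ again. Each replacement costs a factor $e^{C|t|\eta/\sqrt h}$. Since $\sum_iM_{i1}^2\le C$, the right side is at most $Ct^2e^{C|t|\eta/\sqrt h}Ee^{tF}$. Integrating the resulting bound on the derivative of $t^{-1}\log Ee^{tF}$ yields

$$\log Ee^{t(F-EF)}\le Ct^2e^{C|t|\eta/\sqrt h}.$$

Take $t=\pm B\sqrt h\log(1/h)$ with $B$ fixed. The right side equals $CB^2h^{1-CB\eta}\log^2(1/h)$, which tends to zero. Hence, for large $n$ and uniformly in $a$,

$$P(\sqrt h\,|F|>x)\le3h^{Bx},\qquad x>0.\tag{11}$$

Let $z_j=u_j^\top\theta(\zeta)$. Fix $\epsilon>0$ and apply (11) with $B=(\kappa+1)/\epsilon$ and $a=u_j/\sqrt{h_j}$. For small $h$ we have $h^{(\kappa+1)x}\le h^{\kappa+1}x^{-2}$ for all $x\ge1$. Therefore

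$$\sum_jP(|z_j|>\epsilon)\le3\sum_jh^{(\kappa+1)\sqrt{h/h_j}}\le3sh^\kappa\to0.$$

Let $\mathcal E$ be the event that no error is altered and $\max_j|z_j|\le1$. Then $P(\mathcal E)\to1$. On $\mathcal E$ we have $\nabla\mathcal L(\theta(\zeta))=0$, so $\theta(\zeta)=\theta^o$. This proves the first assertion of the lemma. The second follows from (C3) and a union bound in (11) over the $s$ normalized rows of $\Gamma_n^{-1/2}$.

*Step 3: linearization.* On $\mathcal E$, let

$$\hat w_i=\varepsilon_ie^{-z_i}+\varepsilon_i^{-1}e^{z_i},\qquad H=\sum_i\hat w_iu_iu_i^\top,\qquad G_i=a^\top H^{-1}u_i.$$

The gradient of $F$ in $\zeta_i$ is then $\partial_iF=G_i(e^{-z_i},-e^{z_i})$. From $H^{-1}-\bar D^{-1}=H^{-1}(\bar D-H)\bar D^{-1}$ we get

$$\Big\{\sum_i(G_i-g_i)^2\Big\}^{1/2}\le\Big\|\sum_iu_ig_i(w_i-Ew_i)\Big\|+C\max_j|z_j|\Big(\sum_ig_i^2w_i^2\Big)^{1/2}.$$

The first term has second moment $O(h)$, and the second is $o_p(1)$. Thus $\sum_i\|\partial_iF-g_i(1,-1)\|^2=o_p(1)$. By Lemma 2 this sum is bounded, on and off $\mathcal E$, so its expectation tends to zero.

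Define

$$N_i=\sup_{y\in\mathcal C_i}\|\partial_iF(\zeta^{i,y})-g_i(1,-1)\|.$$

Then $N_i\le\|\partial_iF(\zeta)-g_i(1,-1)\|+C\eta M_{i2}$, and $N_i$ is independent of $\zeta_i$. It follows that

$$E\sum_iN_i^2\bar w_i^2\le CE\sum_iN_i^2\to0.\tag{12}$$

Replacing $\zeta_i$ by $(1,1)$ changes $F-\sum_jg_j\bar\xi_j$ by at most $N_i\bar w_i$. By the Efron–Stein inequality and (12), the variance of this difference tends to zero. Its mean tends to zero by Step 1. On $\mathcal E$ it equals $a^\top\theta^o-\sum_jg_j\xi_j$, which completes the proof. ∎

**Proof of Theorem 1.** The two parts of (4) imply $r_nd_n\to\infty$. Hence, with probability tending to one, $\omega_j\le2^\gamma|\beta_{0j}|^{-\gamma}$ for all $j\in\mathcal A$. Let $\check\beta$ minimize (2) over vectors supported on $\mathcal A$, and let $\check\theta$ be its coordinate vector. The optimality condition and (C3) give $\|\nabla\mathcal L(\check\theta)\|\le C\sqrt n\lambda_n\|\omega_{\mathcal A}\|=o_p(1)$. By strong convexity,

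$$\|\check\theta-\theta^o\|=o_p(1).\tag{13}$$

This step does not use (3). With $\check z_i=u_i^\top\check\theta$, Lemma 1 and (13) give $\max_i|\check z_i|=o_p(1)$.

(a) When $\max_i|\check z_i|\le1$,

$$2\|\check\theta\|^2\le\sum_iw_i\check z_i^2\le e\,\check\theta^\top\{\nabla\mathcal L(\check\theta)-\nabla\mathcal L(0)\}.$$

Since $E\|\nabla\mathcal L(0)\|^2=\sum_ih_iE\xi_i^2\le Cs$, it follows that $\sum_iw_i\check z_i^2=O_p(s)$.

Symmetrization and the maximal inequality for Rademacher sums give

$$E\max_{j\notin\mathcal A}\Big|\sum_ix_{ij}\xi_i\Big|\le2\sqrt{2\log(2p)}\;E\max_{j\notin\mathcal A}\Big(\sum_ix_{ij}^2\xi_i^2\Big)^{1/2}\le C\nu_n\sqrt{n\log(2p)}.\tag{14}$$

Let $\check\xi_i=\varepsilon_ie^{-\check z_i}-\varepsilon_i^{-1}e^{\check z_i}$, so that $|\check\xi_i-\xi_i|\le Cw_i|\check z_i|$. By Cauchy–Schwarz, $w_i\le w_i^2$ and (14),

$$\max_{j\notin\mathcal A}\Big|\sum_ix_{ij}\check\xi_i\Big|=O_p\big\{\nu_n\sqrt{n(s+\log p)}\big\}.$$

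Also $\max_{j\notin\mathcal A}\omega_j^{-1}=O_p(r_n^{-\gamma})$. By (4), with probability tending to one, $|n^{-1}\sum_ix_{ij}\check\xi_i|<\lambda_n\omega_j$ for every $j\notin\mathcal A$. Convexity gives, for every $\beta$,

$$Z_n(\beta)-Z_n(\check\beta)\ge\sum_{j\notin\mathcal A}\Big(\lambda_n\omega_j-\Big|\frac1n\sum_ix_{ij}\check\xi_i\Big|\Big)|\beta_j|.$$

Every minimizer is therefore supported on $\mathcal A$, and equals $\check\beta$ by strict convexity on that subspace.

(b) For $c\in\mathbb R^l\setminus\{0\}$, put $a=\bar D\Gamma_n^{1/2}V_n^{-1/2}A_n^\top c$. On the event in (a), the inner product of $c$ with the statistic in (b) is $a^\top\check\theta$. By (C2), $\|a\|$ is eventually bounded above and away from zero. Lemma 1 and (13) give $a^\top\check\theta=\sum_ig_i\xi_i+o_p(1)$, where

$$\sum_ig_i^2E\xi_i^2=c^\top A_nA_n^\top c,\qquad\max_ig_i^2\le Ch.$$

Uniform integrability yields Lindeberg's condition, and the Cramér–Wold device proves (b).

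(c) Replace $h$ by $\max\{h,(nd_n^2)^{-1}\}$, which still satisfies (3). Lemma 1 and (13) then give $\|\check\beta-\beta_0\|_\infty=o_p(d_n)$. Together with (a), this proves sign consistency.

Scale $c_n$ so that $a=\Gamma_n^{-1/2}c_n$ is a unit vector, and keep the notation of Step 3. Put $\check H=\nabla^2\mathcal L(\check\theta)$ and $\check G_i=a^\top\check H^{-1}u_i$. With probability tending to one,

$$c_n^\top\hat\Sigma_nc_n=\sum_i\check G_i^2\check\xi_i^2,\qquad c_n^\top\Sigma_nc_n=\sum_ig_i^2E\xi_i^2\asymp1.$$

Uniform integrability and $\max_ig_i^2\to0$ give $\sum_ig_i^2(\xi_i^2-E\xi_i^2)=o_p(1)$. It remains to show that $\sum_i(\check G_i\check\xi_i-g_i\xi_i)^2=o_p(1)$.

Let $\hat\xi_i=\varepsilon_ie^{-z_i}-\varepsilon_i^{-1}e^{z_i}$. On $\mathcal E$ we have $G_i\hat\xi_i=\zeta_i^\top\partial_iF$ and $|G_i|\le e(|g_i|+N_i)$. By (12),

$$\sum_i(G_i\hat\xi_i-g_i\xi_i)^2=o_p(1),\qquad\sum_iG_i^2w_i^2=O_p(1).$$

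By (13), $\chi=\max_i|\check z_i-z_i|=o_p(\sqrt h)$. Hence $\sum_iG_i^2(\check\xi_i-\hat\xi_i)^2=o_p(1)$.

Finally, $e^{-\chi}H\preceq\check H\preceq e^\chi H$, so $y=(\check H^{-1}-H^{-1})a$ satisfies $2\|y\|^2\le y^\top Hy=o_p(h)$. Splitting the sum at $w_i=1/h$ gives

$$\sum_i(\check G_i-G_i)^2\check\xi_i^2\le\frac Chy^\top Hy+C\|y\|^2\sum_ih_iw_i^21(w_i>1/h)=o_p(1)+o_p(sh^{\kappa-1}).$$

This proves (c). ∎

*The claim in the Remark.* Use the design of Theorem 2(a) with $s\to\infty$ and $s=O(\log n)$, and i.i.d. nondegenerate bounded symmetric log-errors. Let all coefficients equal one, and take $\tilde\beta=\hat\beta^o$, $r_n=(n/s)^{1/2}$, $\gamma=1$ and $\lambda_n=(ns)^{-1/2}$. Both tuning conditions of Hao et al. (2016) hold. With $a=s^{-1/2}(1,\dots,1)^\top$, the optimality condition gives $\|\nabla\mathcal L(\check\theta)+a\|=o_p(1)$. With probability tending to one, the Hessian between $\theta^o$ and $\check\theta$ lies between $2I$ and $CI$. Thus $a^\top(\check\theta-\theta^o)\le-1/C+o_p(1)$. Since $a^\top\theta^o$ has a centered normal limit, (b) fails.

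**Proof of Theorem 2.** By (13), it suffices to treat $\hat\beta^o$.

(a) We first construct the laws. The functions $\sinh(kx)$, $k=1,\dots,K+1$, are linearly independent in $L^2[-1,1]$. Let $\psi$ be the component of the last one orthogonal to the first $K$. It is odd and bounded, so $1/2+c\psi$ is a density on $[-1,1]$ for small $c>0$. If $\log\varepsilon$ has this density, the first $K$ moments match and $\Delta=2c\int\psi^2>0$.

The design consists of $s$ groups of size $m$, with one free fitted value per group. Hence $\hat\beta^o_1-\beta_{01}$ is the average of $s$ independent copies of

$$T=\frac12\log\sum_{i=1}^m\varepsilon_i-\frac12\log\sum_{i=1}^m\varepsilon_i^{-1}.$$

Put $S_j=\sum_{i<j}\varepsilon_i+\sum_{j<i\le m}\varepsilon_i^{-1}$. Telescoping and expanding the logarithm to order $K+1$ gives

$$2ET=\sum_{j=1}^mE\log\frac{S_j+\varepsilon_j}{S_j+\varepsilon_j^{-1}}=\frac{(-1)^K\Delta}{K+1}\sum_{j=1}^mES_j^{-K-1}+O(m^{-K-1}).$$

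The ratios $S_j/m$ are bounded above and away from zero, and converge to $E\varepsilon$ in $L^2$ uniformly in $j$. Thus $b_n=\sqrt nET$ has the stated form.

A first-order expansion of the two logarithms gives $T=(mEw)^{-1}\sum_{i\le m}\xi_i+R$ with $ER^2=O(m^{-2})$. After centering, averaging over groups and multiplying by $\sqrt n$, the remainders have variance $O(1/m)$. The central limit theorem proves the stated limit. The last assertion follows from this limit and Theorem 1 with $q=2K$.

(b) Choose $q'>q$ with $\alpha+1/q'-1>0$, and an integer $L\ge2$ with $\alpha/L<\alpha+1/q'-1$.

*The design.* Take a rooted $b$-ary tree of depth $L$, with root $o$ and parent map $\pi$. Assign a parameter $y_v$ to each vertex, so that $s=1+b+\dots+b^L$. Let $N=s+b^L$, $m=\lfloor N^{(1-\alpha)/\alpha}\rfloor$, $n=mN$ and $\Lambda=3\log n$. Each of the following $N$ linear predictors is used for a group of $m$ observations:

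- $y_o$, whose group contains observation 1;
- $y_v$, for each leaf $v$;
- $\Lambda y_v-y_{\pi(v)}$, for each $v\ne o$.

This design has full column rank, and its leverages are at most $1/m\le2s/n$. As $b\to\infty$, we have $s\asymp n^\alpha$ and $b\asymp n^{\alpha/L}$. A linear reparametrization gives $\Gamma_n=I$ without changing the oracle fitted values. Also $X_1^\top\Sigma_nX_1/n\le C/m\to0$. From now on, $y_v$ denotes the oracle estimation error in the tree parametrization, so that $y_o=X_1^\top(\hat\beta^o-\beta_0)$.

*The error law.* Among these sample sizes choose $n_1\ge10$ and $n_{k+1}\ge e^{n_k}$. Let $\log\varepsilon$ be symmetric. Its absolute value equals $(\log n_k)/q'$ with probability $1/n_k$ for each $k$, and equals one with the remaining probability. Then $Ew^q<\infty$.

At $n=n_k$, consider the event that exactly one error has $|\log\varepsilon_i|\ge(\log n)/q'$, that this error equals $n^{1/q'}$, and that its predictor is $y_{v_0}$ for some leaf $v_0$. The probability of this event tends to $e^{-1}\cdot\frac12\cdot\frac12$. Given the event and the position of the large error, the other errors are i.i.d., are log-symmetric, and satisfy $w_i\le\log n$ for large $k$.

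Let $a_g^+$ and $a_g^-$ be the averages of $\varepsilon_i$ and $1/\varepsilon_i$ in group $g$, and put $\delta=m^{-1/3}$. By Hoeffding's inequality, with conditional probability tending to one, $|a_g^+-a_g^-|\le\delta$ in every group that does not contain the large error. Since $a_g^+a_g^-\ge1$, the score $\psi_g(z)=a_g^-e^z-a_g^+e^{-z}$ of such a group is increasing, has its zero in $[-\delta,\delta]$, and satisfies $|\psi_g(z)|\le e^{|z|}\log n$. We show that these facts force $|y_o|>1$ for large $n$.

*The score equations.* Let $J_v$ be the fitted score of the group with predictor $\Lambda y_v-y_{\pi(v)}$. Let $I_v$ be that of the group with predictor $y_v$. The score equations are

$$\Lambda J_v=-I_v\ \ (v\text{ a leaf}),\qquad\Lambda J_v=\sum_{\pi(c)=v}J_c\ \ (v\ne o\text{ not a leaf}),\qquad I_o=\sum_{\pi(c)=o}J_c.\tag{15}$$

Suppose that $|y_o|\le1$. Since $\mathcal L(\theta^o)\le\mathcal L(0)\le2n\log n$ and $1/q'<1/2$, every fitted predictor has error at most $2\log n$ in absolute value. Induction from the root, with $\Lambda=3\log n$, gives $|y_v|\le1$ for all $v$.

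Let $c$ be a vertex off the path from $v_0$ to $o$. We claim that $|\Lambda y_c-y_{\pi(c)}|\le2$. If $\Lambda y_c-y_{\pi(c)}>2$, then $y_c>1/\Lambda$ and $J_c>0$. By (15), a non-leaf $v$ with $J_v>0$ has a child $v'$ with $J_{v'}>0$, and then $\Lambda y_{v'}>y_v-\delta$. Descending from $c$ in this way, we reach a leaf $v\ne v_0$ with $J_v>0$ and $y_v>\Lambda^{-L}-\delta>\delta$. Thus $I_v>0$, which contradicts (15). The case $\Lambda y_c-y_{\pi(c)}<-2$ is symmetric. The claim follows, and so $|J_c|\le e^2\log n$ off the path.

At the leaf $v_0$,

$$-I_{v_0}\ge\frac{n^{1/q'}}{em}-e\log n.$$

Apply (15) successively along the path to the root. Each step involves fewer than $b$ children off the path, so

$$I_o\ge\frac{n^{1/q'}}{em\Lambda^L}-CLb\log n.$$

The first term has order $n^{\alpha+1/q'-1}(\log n)^{-L}$ and the second has order $n^{\alpha/L}\log n$. By the choice of $L$, the right side grows polynomially in $n$. But $|y_o|\le1$ implies $|I_o|\le e\log n$, a contradiction. Hence $|y_o|>1$ with probability at least $1/(4e)-o(1)$. ∎

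**Proof of Corollary 1.** The restricted eigenvalue condition implies (C3). Bounded covariates then give $\max_ih_i\le Cs/n$ and $\nu_n=O(1)$, so (3) holds.

Apply the argument of (14) to all columns. With probability tending to one, the gradient of the unpenalized criterion at $\beta_0$ has maximum norm at most $\tilde\lambda/2$. Its Hessian is everywhere at least $2n^{-1}\sum_iX_iX_i^\top$. Therefore $v=\tilde\beta-\beta_0$ satisfies

$$\frac1n\sum_i(X_i^\top v)^2\le\frac{3\tilde\lambda}2\|v_{\mathcal A}\|_1-\frac{\tilde\lambda}2\|v_{\mathcal A^c}\|_1.$$

It follows that $\|v\|\le C\sqrt s\,\tilde\lambda$, which is (C4) with $r_n=(\sqrt s\,\tilde\lambda)^{-1}$.

The first expression in (4) is at most $1/\log n$. Since $d_n^*r_n=n^\delta/\log n$, the second is at least a constant times $n^{\delta\gamma-1}(\log n)^{-\gamma-1}$, which diverges. Finally, $nd_n^2\ge n^{2\delta}s\log2$, so the condition in Theorem 1(c) holds. ∎
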